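# What Do Topological-Order Labels Teach a Causal Discovery Foundation Model?

Claude

*Autonomous unpublished manuscript*

## Abstract

A DAG usually has many topological orders. A recent causal discovery foundation model selects one as a training label by running Kahn's algorithm with random node priorities. It gives the priorities to the network and averages them out at inference. We ask how much of the graph posterior can be recovered by choosing the priorities instead, and we answer this exactly. Two posteriors induce the same priority-conditioned order distribution if and only if their laws of ancestral relations differ by a linear combination of two kinds of four-node moves. Consequently, every joint ancestral query on three variables is recoverable, whereas the probability that two of $d$ variables share an ancestor is determined only up to a sharp factor of $d-2$. Under a decomposable marginal likelihood and a known graph prior with sufficient support, nothing is lost. Order labels then determine the entire posterior over DAGs, including edges that never affect any label. Finally, replacing node priorities by pairwise priorities makes the whole ancestral posterior recoverable under every prior, with an optimal number of conditioning bits up to a constant factor.

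## 1 Introduction

Causal discovery foundation models are pretrained on simulated graph–dataset pairs and return a distribution over graphs for a new dataset. Several of them obtain acyclic outputs by predicting a topological order (Dhir et al., 2025; Thompson et al., 2026; Zinage et al., 2026). Direct supervision of such a prediction requires a rule for choosing among the valid orders. Anonymous (2026) draws an independent priority for each node and repeatedly outputs the available node of smallest priority. The order model receives these priorities along with the data.

Existing guarantees for these models concern supervision by graphs. One line of work shows that minimizing a log-loss on graphs, or on graphs together with orders, recovers the graph posterior when the model is sufficiently expressive (Anonymous, 2026; Zinage et al., 2026). Another shows that edge marginals identify a restricted parametric family (Thompson et al., 2026). Neither describes what is learned from the order labels themselves. At first sight this is very little: every exchangeable posterior, sparse or dense, gives the uniform order distribution once the priorities are averaged out.

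However, the priorities are an input, and a user can set them. If one node receives the largest priority, the nodes placed after it are exactly its descendants. Which other posterior quantities can be obtained in this way? Which are out of reach, however well the model is trained? Can order labels ever determine the whole graph posterior?

We answer these questions by studying the Bayes-optimal order model, and make three contributions. **(1)** We characterize all posterior quantities that it determines, compute the dimension of their space, and bound the error of extracting them from an imperfect model. **(2)** We show that it determines the entire graph posterior when the marginal likelihood is decomposable. **(3)** We give a labeling rule that determines the entire ancestral posterior without assumptions on the prior.

## 2 Related Work

**Order-based Bayesian causal discovery.** Decomposable marginal likelihoods are standard in Bayesian structure learning (Heckerman et al., 1995). Order MCMC and partition MCMC use known local scores to compute distributions over orders or layerings (Friedman & Koller, 2003; Kuipers & Moffa, 2017). Theorem 3.7 solves an inverse problem: it recovers the local scores from distributions over orders.

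**Causal discovery foundation models.** Arrow recovers a Plackett–Luce order distribution from edge marginals within its own model family (Thompson et al., 2026, Theorem 1). OMEN bounds the graph-posterior error by the excess log-loss on joint order and graph labels (Zinage et al., 2026). The priority-conditioned labels studied here are due to Anonymous (2026, Appendix E.3), who shows that permutation diffusion can represent their distribution. To our knowledge, the information carried by that distribution has not been studied.

**Linear relations among posets.** The closest mathematical work is Féray (2015). He proves that *cyclic inclusion–exclusion* generates all linear relations among the noncommutative generating series of labeled DAGs. These series record which chains of sets are closed under ancestors, and they span spaces of dimensions $1,3,13,75,541,\dots$. Priority-conditioned orders carry strictly more information for $d\ge3$. Our square is his relation on a four-cycle. Our cube is a difference of two of his triangle relations, which need not hold separately here. We follow his strategy of matching a triangular family with a rewriting argument, using different normal forms. We also use critical pairs from dimension theory (Trotter, 1992) and a pivot recursion resembling that of Ailon et al. (2008).

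## 3 The Information in Priority-Conditioned Orders

### 3.1 Framework and Target

Let $V$ be a set of $d$ variables. A pretraining prior $\Pi$ generates a DAG $G$ on $V$ and a dataset $D$, and $\mu_D$ denotes the graph posterior. A *poset* is a strict partial order, viewed as a set of pairs. The *ancestral order* $P_G$ is the transitive closure of $G$. For a distribution $\mu$ over DAGs, $\bar\mu$ denotes the law of $P_G$.

Let $u\in\mathbb R^V$ have distinct entries. A node not yet output is *available* when all its ancestors have been output. The algorithm of Kahn (1962), run with priorities $u$, always outputs the available node of smallest priority. Its result $\tau(G,u)=\tau(P_G,u)$ depends only on $P_G$ and the ranking of $u$.

In pretraining, the priorities are i.i.d. uniform and independent of $(G,D)$. The log-loss of an order model $p(\pi\mid D,u)$ is therefore minimized by $K_{\mu_D}$, where

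$$K_\mu(\pi\mid u):=\mu\{G:\tau(G,u)=\pi\}$$

is the *order kernel* of $\mu$. The excess log-loss is

$$\varepsilon(p):=\mathbb E_{D,u}\,\mathrm{KL}\big(K_{\mu_D}(\cdot\mid u)\,\|\,p(\cdot\mid D,u)\big).$$

A *query* is a real function $f$ of the DAG. It is *readable* if $K_\mu=K_{\mu'}$ implies $\mathbb E_\mu f=\mathbb E_{\mu'}f$ for all distributions $\mu,\mu'$.

### 3.2 Readable Queries

A pair $x<y$ of a poset is a *cover* if no node lies strictly between $x$ and $y$. Deleting any set of covers leaves a poset.

**Definition 3.1 (Squares and cubes).** Let $J$ be a set of covers of a poset $R$ on $V$, involving four distinct nodes. The signed measure

$$\sum_{I\subseteq J}(-1)^{|I|}\,\delta_{R\setminus I}$$

is called

- a *square* if $J=\{(a,b),(a',b')\}$, with $a<b'$ and $a'<b$ in $R$;
- a *cube* if $J=\{(a,m),(a',m),(m,b)\}$.

Both are called *moves*, and $R\setminus J$ is the *base* of the move.

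**Theorem 3.2 (Characterization of the order kernel).** *For every $d$, the following hold.*

*(a) $K_\mu=K_{\mu'}$ if and only if $\bar\mu-\bar\mu'$ is a linear combination of squares and cubes. Equivalently, a query is readable if and only if it is a function of $P_G$ that integrates to zero against every square and every cube.*

*(b) Let $r_d$ be the dimension of the space of readable queries, with $r_0=1$. Then $N(x)=\sum_{d\ge0}r_dx^d/d!$ satisfies*

$$xN^2-\big(2-(1-x)e^x\big)N+1=0.$$

*In particular, $(r_1,\dots,r_5)=(1,3,19,195,2711)$. Moreover, $r_d\le4^d\,d!$.*

The corresponding numbers of posets are $1,3,19,219,4231$. Ancestral information is thus first lost at four variables, and the two moves that cause this loss account for all losses at every size. Appendix B proves the theorem and its corollaries.

**Corollary 3.3 (Three variables).** *For every $d$, the order kernel determines the joint law of the ancestral relations among any three variables.*

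**Corollary 3.4 (Conjunctions of causal claims).** *Let $H$ be a poset on $V$. The query $\mathbf 1\{H\subseteq P_G\}$ is readable if and only if the Hasse diagram of $H$ satisfies both conditions:*

1. *every node with at least two incoming edges is a sink;*
2. *no two edges have both incomparable tails and incomparable heads.*

Here incomparable nodes are distinct by convention. For example, the posterior probability that $x_1,\dots,x_k$ all cause $y$ is readable for every $k$. The probability that $a$ causes $b$ and $a'$ causes $b'$, for four distinct variables, is not.

The loss can be large for a query of direct causal interest. For distinct $x,y$, let $\mathrm{Conf}$ be the event that they have a common ancestor in $V\setminus\{x,y\}$.

**Theorem 3.5 (Sharp ambiguity of confounding).** *Let $d\ge4$. If $K_\mu=K_{\mu'}$, then $\mu(\mathrm{Conf})\le(d-2)\,\mu'(\mathrm{Conf})$. There are $\mu,\mu'$ with the same order kernel, and the same marginal law of every parent set, such that*

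$$\mu(\mathrm{Conf})=1,\qquad \mu'(\mathrm{Conf})=\frac1{d-2}.$$

Adding a second prediction head that returns exact edge probabilities therefore does not reduce the worst-case ambiguity.

### 3.3 Reading Queries from a Trained Model

Chosen priorities are useful only if the model is accurate on them. For the following readouts, the average training error is enough.

**Theorem 3.6 (Dimension-free readout error).** *Let $p$ be any order model.*

*(a) Condition the priorities on $u_v$ being largest, sample $\pi\sim p(\cdot\mid D,u)$, and return the set of nodes after $v$. Let $\hat\nu_{v,D}$ be its law, and let $\nu_{v,D}$ be the posterior law of the descendant set of $v$. Then*

$$\frac1d\sum_{v\in V}\mathbb E_D\,\mathrm{KL}(\nu_{v,D}\,\|\,\hat\nu_{v,D})\le\varepsilon(p).$$

*(b) Let $f$ be a readable query on $k$ nodes. For an ordered $k$-tuple $W$ of distinct variables, there is an estimate $\hat f_W$, computed from $p(\cdot\mid D,\cdot)$, such that*

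$$\mathbb E_{D,W}\big|\hat f_W-\mathbb E_{\mu_D}f(P_G|_W)\big|\le c_f\sqrt{\varepsilon(p)}.$$

*Here $W$ is uniform, and $c_f$ depends only on $f$.*

### 3.4 From Order Labels to the Graph Posterior

The chain $a\to b\to c$ receives the same labels with or without the edge $a\to c$, so edge indicators are not readable. Posteriors arising from a decomposable likelihood, however, satisfy nonlinear constraints, and these supply all the missing information.

**Theorem 3.7 (Order labels determine the graph posterior).** *Suppose that the marginal likelihood is positive and decomposable (Assumption A.1), and that the graph prior satisfies the support condition in Assumption A.2. There is an explicit map $\Phi$, depending only on the graph prior, such that*

$$\Phi(K_{\mu_D})=\mu_D\qquad\text{for almost every }D.$$

*Fix $d$ and the dataset size. Let $p_M$ be trained order models with $\varepsilon(p_M)\to0$ in probability, and let $\bar p_{M,D}$ be $p_M(\cdot\mid D,u)$ averaged within each ranking of $u$. Then*

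$$\mathbb E_D\big\|\Phi(\bar p_{M,D})-\mu_D\big\|_{\mathrm{TV}}\longrightarrow0\qquad\text{in probability}.$$

This is the total-variation conclusion of Anonymous (2026, Theorem 3.2), obtained without graph or skeleton labels. The decoder needs no knowledge of the mechanisms, and the graph prior need not factorize. Theorems 3.5–3.7 are proved in Appendix C.

**A three-variable example.** Under the uniform graph prior, the posterior probability of the chain together with its shortcut is

$$\mu_D(a\to b\to c,\ a\to c)=\bar\mu_D(a<b<c)-\frac{\bar\mu_D(\{(a,b)\})\,\bar\mu_D(\{(b,c)\})}{\bar\mu_D(\varnothing)}.$$

Each term on the right is the probability of a single poset on three nodes, and so is readable by Corollary 3.3.

## 4 Method

For general priors, Theorem 3.2 shows that further ancestral information requires different labels. We propose *pairwise priorities*. Draw a matrix $U\in\mathbb R^{V\times V}$ with independent standard normal entries, give $U$ to the order model, and use the label

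$$\tau^+(G,U):=\tau(G,u),\qquad u_j=U_{jj}+\sum_{i\in\mathrm{pa}_G(j)}U_{ij}.$$

This is still a topological order of $G$, and it is computed in $O(d^2)$ time.

**Theorem 4.1 (Completeness of pairwise priorities).** *If $\tau^+(G,U)$ has the same law under $\mu$ and $\mu'$ for almost every $U$, then $\bar\mu=\bar\mu'$. A fixed set of $2^{O(d^2)}$ matrices suffices. Conversely, any deterministic order-labeling rule whose conditional laws determine $\bar\mu$ for every $\mu$ needs at least $\lfloor d^2/4\rfloor-\log_2d!$ conditioning bits.*

The proof is given in Appendix D.

## 5 Limitations and Conclusion

We have determined what priority-conditioned order labels reveal about a graph posterior. In general they reveal its ancestral law modulo squares and cubes. Under Assumptions A.1 and A.2 they reveal the whole posterior.

We report no experiments, and we do not show that a particular training procedure drives $\varepsilon(p)$ to zero. Theorems 3.7 and 4.1 give no efficiency guarantee. In particular, $\Phi$ divides by the posterior probability of the empty graph, which can be very small. Some instability is unavoidable, because posteriors concentrated on two DAGs with the same ancestral order have nearly equal kernels. Assumption A.1 also does not cover simulators that share a random mechanism family across nodes, including that of Anonymous (2026). All results other than Theorem 3.7 apply to such simulators.

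## References

Nir Ailon, Moses Charikar, and Alantha Newman. Aggregating inconsistent information: Ranking and clustering. *Journal of the ACM*, 55(5), 2008.

Anonymous. What do causal discovery foundation models learn? Under review at ICLR 2027, 2026.

Anish Dhir, Matthew Ashman, James Requeima, and Mark van der Wilk. A meta-learning approach to Bayesian causal discovery. In *ICLR*, 2025.

Valentin Féray. Cyclic inclusion-exclusion. *SIAM Journal on Discrete Mathematics*, 29(4), 2015. arXiv:1410.1772.

Nir Friedman and Daphne Koller. Being Bayesian about network structure. *Machine Learning*, 50:95–125, 2003.

David Heckerman, Dan Geiger, and David M. Chickering. Learning Bayesian networks: The combination of knowledge and statistical data. *Machine Learning*, 20:197–243, 1995.

Arthur B. Kahn. Topological sorting of large networks. *Communications of the ACM*, 5(11):558–562, 1962.

Jack Kuipers and Giusi Moffa. Partition MCMC for inference on acyclic digraphs. *Journal of the American Statistical Association*, 112:282–299, 2017.

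Ryan Thompson, He Zhao, Daniel M. Steinberg, and Edwin V. Bonilla. Arrow: A foundation model for causal discovery. arXiv:2605.07204, 2026.

William T. Trotter. *Combinatorics and Partially Ordered Sets: Dimension Theory*. Johns Hopkins University Press, 1992.

Shrenik Zinage, Rosen Ting-Ying Yu, and Faez Ahmed. OMEN: An order-modular approach to meta-learned Bayesian causal discovery. arXiv:2612.31767, 2026.

## A Technical Assumptions and Auxiliary Results

### A.1 Assumptions for Theorem 3.7

**Assumption A.1 (Decomposable marginal likelihood).** For almost every $D$, the marginal likelihood of each prior-supported $G$ is $\prod_jL_j(\mathrm{pa}_G(j);D)$, with all factors positive and finite.

This holds when the nodes draw their mechanisms independently, each from a law depending only on the node and its parent set, and the resulting local marginal densities are positive and finite.

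**Assumption A.2 (Support of the graph prior).** Let $\Delta$ be the largest in-degree in a prior-supported graph. Then $\Pi(G)>0$ whenever $G$ has in-degree at most $\Delta$ and at most one node with several parents.

Such graphs have at most $2(d-1)$ edges. The graph prior of Anonymous (2026, Appendix F.2) gives positive mass to every DAG with at most $4d$ edges, so it satisfies this assumption.

### A.2 Auxiliary Results

We write $\mathrm{An}(x)$ and $\mathrm{De}(x)$ for the strict ancestors and descendants of $x$. A *source* has no ancestors, and an *ideal* is a set closed under ancestors. The *ordinal sum* $Q\oplus Q'$ places all of $Q$ below all of $Q'$. Every poset is uniquely an ordinal sum of *indecomposable* posets, which are those with connected incomparability graphs. The poset $Q\sqcup Z$ adds a set $Z$ of isolated nodes to $Q$. The poset $Q^Z$ deletes every pair $(x,z)$ with $z\in Z$.

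Let $\mathcal R[V]$ be the linear span of the functions $P\mapsto\mathbf 1\{\tau(P,u)=\pi\}$ on posets on $V$. It contains the constants.

**Lemma A.3 (Linear form of readability).** *A query is readable if and only if it equals $g(P_G)$ for some $g\in\mathcal R[V]$.*

*Proof.* Sufficiency is linearity of expectation. If $f$ is not of this form, some signed measure on DAGs annihilates all such functions but not $f$. Its total mass is zero. Its normalized positive and negative parts have equal kernels and different expectations of $f$. □

**Lemma A.4 (Pivoting).** *Let $v$ have the largest priority, and let $A=V\setminus(\mathrm{De}(v)\cup\{v\})$. Then $\tau(P,u)$ is the concatenation*

$$\tau(P|_A,u)\ \ v\ \ \tau(P|_{\mathrm{De}(v)},u).$$

*If $W$ carries the $|W|$ largest priorities, then $\tau(P,u)|_W=\tau(P|_W,u)$.*

*Proof.* The set $A$ is an ideal. Until it is exhausted, one of its nodes is available and is preferred to $v$. After that, $v$ is the only available node. This proves the first claim. The second follows by induction on $|V|$, applying the first claim to both $P$ and $P|_W$. □

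For functions $g$ and $f$ of posets on disjoint sets $S$ and $T$, define

$$
\begin{aligned}
(g*f)(P)&=\mathbf 1\{S\text{ is an ideal}\}\,g(P|_S)\,f(P|_T)&&\text{on }S\cup T,\\
(C_vf)(P)&=\mathbf 1\{v\text{ is the minimum}\}\,f(P|_T)&&\text{on }T\cup\{v\},\\
(g\sqcup Z)(P)&=\mathbf 1\{\text{all nodes of }Z\text{ are isolated}\}\,g(P|_S)&&\text{on }S\cup Z.
\end{aligned}
$$

Let $s_Z(P)$ indicate that all nodes of $Z$ are sources. A node is the minimum exactly when it is the only source, so inclusion–exclusion gives

$$C_v(g*f)=\sum_{Z\subseteq T}(-1)^{|Z|}\,s_Z\cdot\big((C_vg)*f\big).\tag{1}$$

**Lemma A.5 (Closure properties).** *If $g$ and $f$ are readable, then so are $g*f$, $C_vg$ and $(C_vg)\sqcup Z$.*

*Proof.* For the first two claims it suffices to consider the spanning indicators. For $g*f$, place all priorities of $S$ below those of $T$ and concatenate the two orders. For $C_vg$, give $v$ the largest priority, put it first in the order, and apply Lemma A.4.

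For the third claim, let $h=C_vg$ and take $f=1$ in (1). We have $s_Z\cdot(h*1)=(h\sqcup Z)*1$, where the last constant is a function on $T\setminus Z$. By induction on $|T|$, every term with $Z\ne T$ is readable. The left side of (1) is also readable, and hence so is $h\sqcup T$. □

The functions $F_Q(P)=\mathbf 1\{P\subseteq Q\}$ form a basis of all functions of posets, since they are unitriangular with respect to inclusion. The definitions and (1) give

$$
\begin{gathered}
F_Q*F_{Q'}=F_{Q\oplus Q'},\qquad F_Q\sqcup Z=F_{Q\sqcup Z},\qquad s_ZF_Q=F_{Q^Z},\\
C_vF_Q=\sum_Z(-1)^{|Z|}F_{(v\oplus Q)^Z},
\end{gathered}\tag{2}
$$

where the sum is over all sets of nodes of $Q$.

## B Proofs for the Characterization

We show that moves do not affect the kernel, and then bound the dimension from both sides using one family of posets.

### B.1 Moves Do Not Affect the Kernel

**Lemma B.1.** *Every square and every cube annihilates $\mathcal R[V]$.*

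*Proof.* Fix $u$. We match terms of opposite sign that have the same label. We repeatedly use the following fact: if $x$ precedes $y$ in $\tau(P,u)$, then adding $(x,y)$ to $P$ leaves the label unchanged. Indeed, the available sets can only shrink, and each chosen node remains available.

*Square.* In all four posets, $b$ and $b'$ are unavailable until $a$ or $a'$ is output. The four runs therefore agree up to and including that output, which by symmetry we take to be $a$. Then $a$ precedes $a'$, which precedes $b$. Toggling $(a,b)$ gives the matching.

*Cube.* All eight posets contain $(a,b)$ and $(a',b)$. In the six that contain $(a,m)$ or $(a',m)$, both $m$ and $b$ are unavailable until $a$ or $a'$ is output. These six runs agree up to and including that output, say $a$. In the four posets containing $(a',m)$, the node $a$ then precedes $m$, and toggling $(a,m)$ matches them.

Call the other four posets $P_0,P_{mb},P_{am},P_{am,mb}$, according to the pairs of $J$ they contain. The runs of $P_0$ and $P_{mb}$ agree until $a$ has been output. If $a$ precedes $m$ in these two runs, toggling $(a,m)$ completes the matching.

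Otherwise, $P_0$ outputs $m$ at some step $t$ before $a$, and hence before $b$. So $P_0$ and $P_{mb}$ have the same label. Before step $t$, the runs of $P_0$ and $P_{am}$ agree, so neither $a$ nor $a'$ has been output. In $P_0$, every ancestor of $a'$ is an ancestor of $m$. Thus $a'$ is available at step $t$, which forces $u_m<u_{a'}$. In the run of $P_{am}$, the node $m$ becomes available as soon as $a$ is output. It therefore precedes $a'$, and hence $b$. So $P_{am}$ and $P_{am,mb}$ also have the same label. □

### B.2 Normal Posets

A poset is *normal* if it is an ordinal sum of zero or more *blocks*. Blocks are defined recursively and have three types.

- **Type 0:** a nonempty antichain.
- **Type 1:** $(v\oplus Q)\sqcup Z$, where $Q$ is nonempty and normal, and $Z\neq\varnothing$.
- **Type 2:** $(v\oplus Q\oplus B)^{\{z\}}$, where $Q$ is normal, possibly empty, and $B$ is a block of type 1 or 2 with apex $z$.

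In types 1 and 2, the node $v$ is the *apex*. By induction, such a block is indecomposable and has at least two sources. Its apex is below every non-source, and every other node has a strictly smaller descendant set.

The construction is unambiguous. The apex is determined by its descendant set, and the block has type 1 exactly when all other sources are isolated. In type 2, $z$ is the only other source, and the nodes of $v\oplus Q$ are those $x\ne z$ with $\mathrm{De}(x)\supseteq\mathrm{De}(z)$.

Let $N$ and $A$ be the exponential generating functions of normal posets and of blocks of types 1 and 2, respectively. With $E=e^x-1$,

$$N=\frac1{1-E-A},\qquad A=xE(N-1)+xNA.$$

Eliminating $A$ gives $(N-1)(1-xN)=(1-x)EN$, that is,

$$xN^2-\big(2-(1-x)e^x\big)N+1=0.\tag{3}$$

**Lemma B.2 (Rewriting).** *A poset that is not the base of any move is normal.*

*Proof.* Let $P$ be such a poset. An incomparable pair $(x,y)$ is *critical* if $\mathrm{An}(x)\subseteq\mathrm{An}(y)$ and $\mathrm{De}(y)\subseteq\mathrm{De}(x)$. If the second inclusion is strict, we say that $x$ *undercuts* $y$. Composing a critical pair with a pair of $P$, on either side, gives a pair of $P$.

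*Step 1: the descendant sets are nested.* Otherwise there are nodes with $a<b'$, $a'<b$, $a\not<b$ and $a'\not<b'$. These conditions force the four nodes to be distinct and the pairs $(a,b)$, $(a',b')$ to be incomparable. Choose the nodes to minimize

$$|\mathrm{An}(a)|+|\mathrm{An}(a')|+|\mathrm{De}(b)|+|\mathrm{De}(b')|.$$

An ancestor of $a$ that is not below $b$ could replace $a$, and a descendant of $b$ that is not above $a$ could replace $b$. Hence $(a,b)$ is critical, and likewise $(a',b')$. Adding these two disjoint pairs gives a poset in which both are covers. Then $P$ is the base of a square, a contradiction.

*Step 2: no node is undercut by two nodes.* Suppose that $a\ne a'$ both undercut $m$. They are incomparable, since $a<a'$ would imply $a<m$, and symmetrically. By Step 1, the set $(\mathrm{De}(a)\cap\mathrm{De}(a'))\setminus\mathrm{De}(m)$ is nonempty. Let $b$ be maximal in it. Then $b$ is incomparable with $m$, and $\mathrm{De}(b)\subseteq\mathrm{De}(m)$.

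If $x<m$, then $m\in\mathrm{De}(x)\setminus\mathrm{De}(a)$, so nesting gives $b\in\mathrm{De}(x)$. Hence $(m,b)$ is critical. Since $a<b$ and $a'<b$ already hold, adding $(a,m),(a',m),(m,b)$ gives a poset. All three pairs are covers in it, because $a$ and $a'$ are incomparable. Then $P$ is the base of a cube, a contradiction.

*Step 3: these two properties imply normality.* Call a poset with both properties *reduced*, and use induction on its size. Ordinal summands of a reduced poset are reduced. We may therefore assume that $P$ is indecomposable and is not an antichain.

Let $v$ have the largest descendant set. It is a source, and by nesting it is below every non-source. By indecomposability, some source has a smaller descendant set. A source with the smallest descendant set is undercut by every source with a larger one. Hence the sources other than $v$ form a nonempty set $Z$ with a common descendant set $Y\subsetneq\mathrm{De}(v)$.

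If $Y=\varnothing$, then $P=(v\oplus Q)\sqcup Z$ with $Q$ nonempty and reduced. By induction, $P$ has type 1.

Suppose that $Y\ne\varnothing$. By indecomposability and nesting, the set

$$X=\{m\notin Y:\mathrm{De}(m)\subsetneq Y\}$$

is nonempty. Every node of $Z$ undercuts every node of $X$, so $Z=\{z\}$. Put $S=\{x\neq z:\mathrm{De}(x)\supseteq Y\}$. The sets $S,\{z\},X,Y$ partition $V$, and $S$ is an ideal with minimum $v$.

Every node of $S$ is below every $m\in X$. Otherwise, a minimal $x\in S$ with $x\not<m$ would be a second node undercutting $m$. Consequently,

$$P=(v\oplus Q\oplus B)^{\{z\}},\qquad Q=P|_{S\setminus\{v\}},\quad B=P|_{V\setminus S}.$$

The poset $Q$ is reduced, since all its nodes have the same relations to the outside. In $B$, descendant sets are as in $P$, and that of $z$ is strictly largest, so $z$ is not undercut. Every other node of $B$ lies above all of $S$, so undercutting it in $B$ implies undercutting it in $P$. Thus $B$ is reduced.

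Finally, $B$ is not an antichain because $Y\neq\varnothing$. It is indecomposable, because $B=B_1\oplus B_2$ would make $B_2$ a top ordinal summand of $P$. By induction, $B$ is a block of type 1 or 2, and its apex is $z$. So $P$ has type 2. □

Let $\rho(Q)$ count the pairs of $Q$, and let $\chi(Q)$ count its three-element chains. Write $Q'\prec Q$ if $\rho(Q')<\rho(Q)$, or if $\rho(Q')=\rho(Q)$ and $\chi(Q')>\chi(Q)$.

**Lemma B.3 (A triangular family).** *For each normal $Q$, there is a readable function*

$$f_Q=F_Q+\sum_{Q'\prec Q}c_{Q'}F_{Q'}.$$

*Proof.* Call a term of $f_Q$ *top* if it has $\rho(Q)$ pairs. We prove the claim by induction, together with the following addition: if $Q$ is a block of type 1 or 2, every top term has as many sources as $Q$.

For posets $H$ on $S$ and $H'$ on $T$,

$$
\begin{aligned}
\rho(H\oplus H')&=\rho(H)+\rho(H')+|S||T|,\\
\chi(H\oplus H')&=\chi(H)+\chi(H')+|T|\rho(H)+|S|\rho(H').
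\end{aligned}\tag{4}
$$

For the empty poset take $1$, and for an ordinal sum take the $*$-product of the functions of its blocks. Lemma A.5, (2) and (4) give the required form. They also show that $C_vf_Q$ has the required form for $v\oplus Q$, and that $v$ is the minimum in each of its top terms.

For an antichain take $(C_v1)\sqcup Z$. For type 1 take $(C_vf_Q)\sqcup Z$, whose top terms have $|Z|+1$ sources.

For type 2, let $h=C_vf_Q$, and let $S$ and $T$ be the node sets of $v\oplus Q$ and $B$. Take the readable function

$$h*f_B-C_v(f_Q*f_B)=\sum_{\varnothing\ne Z\subseteq T}(-1)^{|Z|-1}s_Z\cdot(h*f_B),$$

where the equality is (1). By (2), its terms are indexed by the posets $(H\oplus B')^Z$, with $H$ a term of $h$ and $B'$ a term of $f_B$. The number of pairs in such a poset is

$$\rho(H\oplus B')-\sum_{y\in Z}\big(|S|+|\mathrm{An}_{B'}(y)|\big).$$

This is maximal exactly when $H$ and $B'$ are top and $Z=\{y\}$ for a source $y$ of $B'$. Each of these posets has exactly two sources, $v$ and $y$, as required. Its number of three-element chains is

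$$\chi(H\oplus B')-\rho(H)-|S|\,|\mathrm{De}_{B'}(y)|.\tag{5}$$

By (4), the first term of (5) is minimized only at $H=v\oplus Q$ and $B'=B$. The second term is constant. Since $B'$ has as many sources as $B$, and $z$ is below every non-source of $B$, we have $|\mathrm{De}_{B'}(y)|\le|\mathrm{De}_B(z)|$. When $B'=B$, equality forces $y=z$. Hence (5) has the unique minimizer $(H,B',y)=(v\oplus Q,B,z)$, and this term has coefficient $1$. □

### B.3 Proof of Theorem 3.2

*Proof.* Let $\mathcal L$ be the space of functions of posets that are annihilated by all moves, and let $n_d$ be the number of normal posets on $V$. Lemma B.1 gives $\mathcal R[V]\subseteq\mathcal L$. Lemma B.3 gives $\dim\mathcal R[V]\ge n_d$.

Let $f=\sum_Qc_QF_Q$ be a nonzero element of $\mathcal L$, and choose $Q$ maximal under inclusion with $c_Q\ne0$. Then $f(Q)=c_Q$, and $f$ vanishes on every poset strictly containing $Q$. A move with base $Q$ would not annihilate $f$. So $Q$ is normal by Lemma B.2. The coefficients at normal posets therefore determine elements of $\mathcal L$, and

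$$n_d\le\dim\mathcal R[V]\le\dim\mathcal L\le n_d.$$

Thus $\mathcal R[V]=\mathcal L$. Lemma A.3 gives the statement about queries in (a), and taking annihilators gives the statement about kernels. Equation (3) gives the generating function in (b).

By Lemma A.4, every spanning indicator has the form $g*C_vf$ with $g$ and $f$ readable. Hence $r_d\le d\sum_k\binom{d-1}kr_kr_{d-1-k}$. So $r_d/d!$ is at most the $d$th Catalan number, which is at most $4^d$. □

### B.4 Proofs of Corollaries 3.3 and 3.4

*Proof of Corollary 3.3.* In every move, some pair of $J$ has an endpoint outside the given three variables. Toggling that pair cancels the terms of any query about them. □

*Proof of Corollary 3.4.* The integral of $\mathbf 1\{H\subseteq P\}$ against the move $(R,J)$ equals $\mathbf 1\{J\subseteq H\subseteq R\}$.

Suppose that this is nonzero. Then the pairs of $J$ are covers of $H$, and a cube violates condition 1. In a square, any comparability in $R$ between $a$ and $a'$, or between $b$ and $b'$, would place a node inside one of the two covers. So a square violates condition 2.

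Conversely, if condition 1 fails, take a cube with $R=H$. If condition 2 fails at the covers $(a,b)$ and $(a',b')$, put

$$R=H\cup\{(x,y):x\le a,\ b'\le y\}\cup\{(x,y):x\le a',\ b\le y\},$$

with inequalities taken in $H$. Neither $b$ nor $b'$ lies weakly below $a$ or $a'$, so $R$ is a poset. If $a<w<b$ in $R$, then in $H$ we have $a<w$ or $b'\le w$, and also $w<b$ or $w\le a'$. The four combinations give $a<w<b$, $a<a'$, $b'<b$ and $b'\le a'$, all of which are false. So $(a,b)$ remains a cover, as does $(a',b')$ by symmetry. This is a square with $J\subseteq H\subseteq R$. □

## C Proofs for Posterior Recovery

### C.1 Proof of Theorem 3.5

*Proof.* Let $k=d-2$, and call the other nodes $z_1,\dots,z_k$. By Corollary 3.3, the kernel determines $\kappa=\max_i\bar\mu(z_i<x,\ z_i<y)$. Since $\kappa\le\mu(\mathrm{Conf})\le k\kappa$, and likewise for $\mu'$, the first claim follows.

Let $G_{i,j}$ have $\mathrm{pa}(x)=\{z_1,\dots,z_i\}$, $\mathrm{pa}(y)=\{z_j,\dots,z_k\}$, and no other edges. Define

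$$\mu=\frac1k\sum_{i=1}^k\delta_{G_{i,i}},\qquad\mu'=\frac1k\Big(\delta_{G_{k,1}}+\sum_{i=1}^{k-1}\delta_{G_{i,i+1}}\Big).$$

Then $\mu(\mathrm{Conf})=1$ and $\mu'(\mathrm{Conf})=1/k$. Under either law, each of the two indices is uniform on $\{1,\dots,k\}$, so the parent-set marginals agree.

Fix $u$. The nodes $z_i$ are output in increasing order of priority. The label is therefore a function of $(X,Y)$, where $X$ and $Y$ are the parents of $x$ and $y$ with the largest priority. Let $z^*$ have the largest priority among the $z_i$. In every graph above, $X=z^*$ or $Y=z^*$. Hence $\Pr(X=z,Y=z^*)=\Pr(X=z)$ for $z\neq z^*$, and symmetrically, with the remaining mass at $(z^*,z^*)$. The law of $(X,Y)$ is thus determined by its marginals, which agree under $\mu$ and $\mu'$. □

### C.2 Proof of Theorem 3.6

*Proof.* (a) By Lemma A.4, whenever $u_v$ is largest, the set after $v$ has law $\nu_{v,D}$ under $K_{\mu_D}(\cdot\mid u)$. Data processing and convexity bound $\mathrm{KL}(\nu_{v,D}\|\hat\nu_{v,D})$ by the expected order divergence conditional on $u_v$ being largest. Averaging over $v$ restores the training law of $u$.

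(b) By Lemma A.3, we can write $f(P)=\sum_\sigma g_\sigma(\tau(P,\sigma))$, where $\sigma$ ranges over rankings of $k$ nodes. Let $A_{W,\sigma}$ be the event that $W$ carries the $k$ largest priorities, ranked by $\sigma$. Define

$$\hat f_W=\sum_\sigma\mathbb E_{u\mid A_{W,\sigma}}\,\mathbb E_{\pi\sim p(\cdot\mid D,u)}\,g_\sigma(\pi|_W).$$

By Lemma A.4, this is exact when $p=K_{\mu_D}$. For fixed $\sigma$, the events $A_{W,\sigma}$ partition the priority space into equally likely parts. The mean absolute error is therefore at most

$$2\sum_\sigma\|g_\sigma\|_\infty\ \mathbb E_{D,u}\big\|K_{\mu_D}(\cdot\mid u)-p(\cdot\mid D,u)\big\|_{\mathrm{TV}}.$$

By the inequalities of Pinsker and Jensen, the last expectation is at most $\sqrt{\varepsilon(p)/2}$. □

### C.3 Proof of Theorem 3.7

*Proof.* Fix $D$, write $\mu=\mu_D$, and let $w_j(S)=L_j(S;D)/L_j(\varnothing;D)$. With $G_\varnothing$ the empty graph,

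$$\mu(G)=\mu(G_\varnothing)\,\frac{\Pi(G)}{\Pi(G_\varnothing)}\prod_jw_j(\mathrm{pa}_G(j)).\tag{6}$$

The empty graph is the only DAG whose ancestral order is an antichain. By Lemma A.5, the kernel determines $\mu(G_\varnothing)$, which is positive.

We recover $w_j(S)$ by induction on $|S|$, starting from $w_j(\varnothing)=1$. Let $S=\{i_1,\dots,i_k\}$ with $1\le k\le\Delta$ and $j\notin S$. Put $Z=V\setminus(S\cup\{j\})$ and

$$P_{j,S}=i_1\oplus\dots\oplus i_{k-1}\oplus\big((i_k\oplus j)\sqcup Z\big).$$

The indicator of this poset is $C_{i_1}\cdots C_{i_{k-1}}\big((C_{i_k}1)\sqcup Z\big)$, with $1$ the constant on $\{j\}$. It is readable by Lemma A.5.

In a DAG with ancestral order $P_{j,S}$, the parents of $j$ lie in $S$, and every other node has at most $k-1$ parents. Summing (6) over these DAGs gives

$$\frac{\bar\mu(P_{j,S})}{\mu(G_\varnothing)}=\alpha_{j,S}+\beta_{j,S}\,w_j(S).\tag{7}$$

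Here $\alpha_{j,S}$ and $\beta_{j,S}$ are polynomials in the weights of parent sets of size less than $k$. Their coefficients are nonnegative and depend only on the graph prior. Now take the Hasse diagram of $P_{j,S}$ and add all edges from $S$ to $j$. This DAG has positive prior mass by Assumption A.2, so $\beta_{j,S}>0$. Thus (7) determines $w_j(S)$.

Fix a linear expression in the kernel for each readable probability used above. Define $\Phi$ on any kernel by solving (7) recursively and normalizing the right side of (6). If a denominator or a weight is not positive, let $\Phi$ return the graph prior. Then $\Phi(K_{\mu_D})=\mu_D$, and $\Phi$ is rational and continuous near $K_{\mu_D}$.

Consider any deterministic sequence of models with $\varepsilon(p_M)\to0$. By convexity and Pinsker's inequality, the finite array $\bar p_{M,D}$ converges to $K_{\mu_D}$ in probability over $D$. The continuous mapping theorem and bounded convergence show that the expected total-variation error tends to zero. Since the sequence was arbitrary, this error is bounded by $\omega(\varepsilon(p))$ for a function $\omega$ with $\omega(t)\to0$ as $t\to0$. The claim for randomly trained models follows. □

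## D Proof for Pairwise Priorities

*Proof of Theorem 4.1.* Suppose that $U$ gives distinct priorities for every DAG. Then all labels are constant on a neighborhood of $U$, so almost-everywhere equality of the label laws implies equality at $U$. It therefore suffices to express each $F_Q(P_G)$ as a linear combination of label indicators at such matrices.

Fix $Q$. Repeatedly remove all maximal nodes, and list the resulting layers from bottom to top as $T_1,\dots,T_h$. Each layer is an antichain, and the $Q$-ancestors of a node lie in earlier layers. If $T_t=\{j\}$, then $\mathrm{An}_Q(j)$ is the union of all earlier layers. Number the nodes $1,\dots,d$ layer by layer, and set

$$c_j(G)=|\mathrm{pa}_G(j)\setminus\mathrm{An}_Q(j)|.$$

Then $F_Q(P_G)=1$ exactly when all $c_j(G)$ vanish.

Choose a bit $\xi_t$ for each layer with at least two nodes. For $j\in T_t$, define

$$
u_j=2dt+\frac j{d+1}+\begin{cases}0,&|T_t|=1,\\ c_j(G),&|T_t|\ge2,\ j\ne\max T_t,\\-c_j(G)-\xi_t,&|T_t|\ge2,\ j=\max T_t.\end{cases}
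$$

These priorities arise from a matrix $U^{Q,\xi}$ that does not depend on $G$. Their fractional parts are distinct, and earlier layers always have smaller priorities. Hence

$$\mathbf 1\{\tau^+(G,U^{Q,\xi})=(1,\dots,d)\}=I(G)\prod_{t:|T_t|\ge2}I_t(G,\xi_t).$$

Here $I$ indicates that every union of initial layers is an ideal of $P_G$. The factor $I_t$ indicates that the algorithm, run on the subgraph induced by $T_t$, outputs its nodes in increasing order. We claim that

$$I_t(G,0)-I_t(G,1)=\mathbf 1\{c_i(G)=0\text{ for all }i\in T_t\}.\tag{8}$$

Let $j=\max T_t$. If $c_j\ge1$, then $j$ has the smallest priority in its layer for both values of $\xi_t$, so both sides of (8) vanish.

If $c_j=0$, then $j$ has no parent in its layer and is available from the start. For $\xi_t=1$ it is output first, so $I_t=0$. For $\xi_t=0$ it precedes every $i\in T_t$ with $c_i\ge1$. If there is no such $i$, the layer has no internal edges and is output in increasing order. This proves (8).

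The condition $I(G)=1$ forces $c_j=0$ in every singleton layer. Conversely, if all $c_j$ vanish, then $I(G)=1$. Therefore

$$\sum_\xi(-1)^{\sum_t\xi_t}\,\mathbf 1\{\tau^+(G,U^{Q,\xi})=(1,\dots,d)\}=F_Q(P_G).$$

The functions $F_Q$ form a basis, so $\bar\mu$ is determined. The construction uses at most $3^{\binom d2}2^d$ matrices.

For the lower bound, suppose that the conditioning variable of a rule takes $\ell$ values. The rule has at most $\ell\,d!$ label indicators. By the argument of Lemma A.3, their span must contain every function of $P_G$. There are at least $2^{\lfloor d^2/4\rfloor}$ posets, since every set of pairs directed across a fixed balanced bipartition is a poset. Hence $\ell\,d!\ge2^{\lfloor d^2/4\rfloor}$. □
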